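# A Constant-Factor Approximation for Unit-Demand Location Routing on Trees with Arbitrary Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study location routing on a tree whose customers have unit demand. Each potential facility has its own set-up cost and its own hard capacity, a route serves at most $Q$ customers, and at most $p$ facilities may open. We give a deterministic polynomial-time algorithm whose cost is within an absolute constant of the optimum. It violates no constraint and assumes no relation between the facility capacities and $Q$. The algorithm rests on a flow representation over a hierarchy of distance scales, which has a near-optimal solution whose flows across any one edge can be written with logarithmically many bits. Unless P = NP, there is no polynomial-time approximation scheme, even on stars. A constant expected ratio follows for cacti and, for fixed $k$, for $k$-outerplanar graphs.

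## 1 Introduction

A location routing problem (LRP) asks where to open facilities and how to route vehicles from them to the customers. The standard model limits both the load of a route and the total load of a facility [13]. Aráoz, Fernández and Rueda [1] proposed to exploit the topology of the network, and gave polynomial algorithms for LRPs on trees. They leave out both limits, and name cardinality constraints on the routes as the next case to study. Here we ask how much of the tractability of trees survives when both limits are present and the facilities differ arbitrarily in size.

For general metrics, Harks, König and Matuschke [8] give a constant-factor approximation when only the routes are capacitated. Carrasco Heine, Demleitner and Matuschke [4] allow facility capacities, but may exceed them. The closest result is due to Zhao and Xiao [15]. They obtain a constant factor with hard capacities, in general metrics and for split demands written in binary, provided that every facility can fill a vehicle. Their model does not bound the number of open facilities. They also show that the cable relaxation behind their algorithm has an unbounded gap when smaller facilities are allowed.

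On trees there are polynomial-time approximation schemes for unit-demand vehicle routing from one depot [10] and for buy-at-bulk location with split demands and uncapacitated facilities [11]. For the LRP with arbitrary hard capacities we know of no earlier polynomial-time constant-factor algorithm, even on a path.

We give such an algorithm for all trees, for unit demands, with set-up costs and a bound on the number of facilities. The model includes split integer demands written in unary. It also includes the case of one route per facility, each with its own cardinality constraint. We complement the algorithm by adapting the hardness argument for fixed-charge transportation [6] to exclude an approximation scheme. The constant and the degree of the polynomial are large, and we do not optimize them.

The difficulty is that an edge may be crossed in both directions by vehicles of many sizes and ranges. Their loads cannot simply be rounded, because there may be no spare capacity. We move each rounding remainder to the next distance scale, so that only one scale per edge needs exact numbers. We also reshape the tree so that only $O(\log\log n)$ scales must be distinguished at any edge.

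Several ingredients have precedents. We use heavy paths [14] and random shifts [2]. Loads are restricted to few values, by other means, in [9, 10]. Replacing a center by a nearby one of larger capacity is familiar from capacitated clustering [3].

Section 2 defines the problem and states the main theorem. Section 3 introduces the flow representation and turns its solutions into routes. Section 4.1 gives a dynamic program, Section 4.2 applies it to solutions with a regularity property, and Section 4.3 obtains that property on every tree. Section 5 concludes.

## 2 Preliminaries

For a tree $T=(V,E)$ with edge lengths $c\ge0$ we use the following notation.

- For $F\subseteq E$, $c(F)$ is its total length. The components of $F$ are those of $(V,F)$.
- When $T$ is rooted, the *top* of a connected subgraph is its vertex nearest to the root. Its *height* is the greatest length of a downward path in it.
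- Two edges are *siblings* if they have the same upper end.

All constants hidden by $O(\cdot)$ are absolute.

### 2.1 The capacitated location routing problem on a tree

A set $J$ of customers and a set $I$ of potential facilities are placed at vertices of $T$, possibly several at one vertex. Facility $i$ has a set-up cost $f_i\ge0$ and an integer capacity $b_i\ge1$. Positive integers $Q$ and $p$ are given. Let $n=|V|+|I|+|J|$.

A *route* $r$ consists of a facility and a nonempty set of at most $Q$ customers. Let $T_r$ be the subtree that they span. As in [1], $c_e$ accounts for both traversals of $e$, so the route costs $c(T_r)$.

**Definition 1** The capacitated LRP (CLRP) is to choose $O\subseteq I$ with $|O|\le p$, and routes from $O$ that partition $J$, so that each $i\in O$ serves at most $b_i$ customers and $f(O)+\sum_r c(T_r)$ is minimum.

An instance is feasible exactly when the $p$ largest capacities sum to at least $|J|$. We assume this, and write opt for the optimal value.

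**Theorem 1** *There are an absolute constant $\Gamma$ and a deterministic polynomial-time algorithm that, for every feasible unit-demand CLRP instance on a tree, returns a feasible solution of cost at most $\Gamma\cdot\mathrm{opt}$.*

### 2.2 Properties and particular cases

Two features of [1] reduce to Definition 1.

- If exactly $p$ facilities must open, complete a solution with the cheapest closed facilities. This adds at most the optimum of that version.
- If a unit customer occupies an edge that its route must traverse, place it at the midpoint. Completing the half-traversed edges afterwards at most doubles the cost of a route.

The next example shows that the net flow on an edge does not carry enough information.

**Example 1** Take a path $u,v,x$ with $c_{uv}=1$ and $c_{vx}=k$. Vertex $u$ has $k$ customers and a facility of capacity $k$. Vertex $v$ has $k$ facilities of capacity one, and $x$ has $k$ customers. Let $f=0$, $Q=k$ and $p=k+1$. Every solution has net flow zero on $uv$. Leaving this edge unused costs $k^2$. Serving $u$ from $v$ and $x$ from $u$ costs $2k+1$.

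**Proposition 1** *For some $\varepsilon>0$ it is NP-hard to approximate the CLRP within $1+\varepsilon$, even on stars with unit edge lengths, $f=0$, $Q=|J|$ and $p=|I|$.*

The proof is in the Appendix.

Call facility $i$ *small* if $b_i\le Q$, and *large* otherwise. An instance is *normalized* if each facility is alone at its vertex, small facilities have zero set-up cost, and the edge lengths are positive integers bounded by a fixed polynomial in $n$.

**Lemma 1** *It suffices to prove Theorem 1 for normalized instances.*

**Proof:** Move each facility to a new pendant vertex. For a large facility the new edge has length zero. The routes of a small facility can be merged into one, so its set-up cost can be transferred to the new edge, as in [15].

Suppose that ratio $\Gamma'$ is achievable on normalized instances. Let $N$ be the least integer exceeding both $3\Gamma'$ and the new value of $n$. Enumerate the largest single edge length or set-up cost $M$ paid in an optimal solution. Discard facilities with $f_i>M$, and give edges with $c_e>M$ length $N^5$. Replace the other lengths by $1+\lfloor N^2c_e/M\rfloor$ and the other set-up costs by $N^2f_i/M$, reading $0/0$ as $0$.

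There are at most $N$ routes, each with at most $N$ edges. The new optimum is therefore at most $N^2\mathrm{opt}/M+N^2\le3N^4$. A $\Gamma'$-approximate solution avoids the edges of length $N^5$, so its original cost is at most $\Gamma'(\mathrm{opt}+M)\le2\Gamma'\mathrm{opt}$. ∎

## 3 A flow representation for the CLRP

In this section and in Sections 4.1 and 4.2, $T$ is a *unit tree*: it is rooted, every vertex has at most two children, and every edge has length 0 or 1. Each vertex holds at most one facility, and small facilities have zero set-up cost.

The *depth* $d(v)$ is the distance from the root to $v$ plus a fixed positive integer. The depth $d(e)$ of an edge is that of its upper end. Fix $L\ge1$ with $2^L>c(E)$.

For $F\subseteq E$ and $e\in F$, let $\rho(e)$ be the greatest length of a downward path in $F$ that starts with $e$. If a vertex $x$ has two child edges in $F$, call one with smaller $\rho$ its *short side*, call the other its *long side*, and let $m_x$ be the smaller value. The maximal downward paths that start with a short side and take no further short side are edge-disjoint. Hence

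$$\sum_x m_x\le c(F).\tag{1}$$

Let $K_0(F)=F$. For $1\le h\le L$, let $K_h(F)$ consist of the edges $e\in F$ with $\rho(e)\ge2^h$ that satisfy at least one of the following:

- (a) $c_e=1$ and $2^h$ divides $d(e)$;
- (b) $e$ has a sibling $e'\in F$ with $\rho(e')\ge2^h$.

We write $K_h$ when $F$ is understood. These sets decrease with $h$, $K_L$ is empty, and $K_h(F)\subseteq K_h(E)$. An edge of $K_h$ satisfying (a) is an *$(h,t)$-barrier*, where $t\in\{0,1\}$ is the parity of $d(e)/2^h$.

The components of $F\setminus K_h$ are the *$h$-cells*. Cells of different levels are regarded as distinct, and 0-cells are single vertices. An *exit* of a cell is an edge of $F$ that leaves it downward. The *region* of a cell consists of its top and all descendants of that top in $T$, except the vertices below its exits.

For an $h$-cell $C$ with top $x$, let $I(C)$ be the set of small facilities in its region at depth at most $d(x)+6\cdot2^h$. Call $C$ *clear* if its component of $F$ contains the root, or has its top more than $6\cdot2^h$ above $x$.

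**Lemma 2**

1. *For $h\ge1$, every component of $F$ minus the $(h,t)$-barriers has height less than $3\cdot2^h$. The same bound holds for every $h$-cell.*
2. *Every cell has at most two exits.*
3. *$I(C)$ contains the small facilities of $C$. If an $(h-1)$-cell $C'$ lies in the $h$-cell $C$, then $I(C')\subseteq I(C)$.*
4. *Distinct clear $h$-cells have disjoint sets $I(C)$.*

**Proof:** 1. Consider a downward path in $F$ of length $3\cdot2^h$. One of its first $2^{h+1}$ unit edges has depth congruent to $t2^h$ modulo $2^{h+1}$. That edge has $\rho\ge2^h$, so it is an $(h,t)$-barrier.

2. This is immediate for $h=0$. For $h\ge1$, two exits lie on different sides of some vertex of the cell. Both child edges of that vertex have $\rho\ge2^h$, so both belong to $K_h$ and are the two exits themselves. Thus any two exits are siblings.

3. The first claim follows from part 1. A downward path from $C'$ through an exit of $C$ uses an exit of $C'$, so the regions are nested. The depth bounds are nested because $3\cdot2^h+6\cdot2^{h-1}=6\cdot2^h$.

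4. Suppose that $i\in I(C_1)\cap I(C_2)$. The tops $x_1,x_2$ both lie on the root path of $i$, say with $x_1$ above $x_2$. The path from $x_1$ to $x_2$ leaves $C_1$ by an edge that is not an exit, and hence is not in $F$. Since $C_2$ is clear, $d(i)\ge d(x_2)>d(x_1)+6\cdot2^h$, a contradiction. ∎

We associate an uncapacitated network with $F$. Each cell has two *ascending nodes*, one for small and one for large facilities, and two *descending nodes*, of types 0 and 1. The arcs are as follows.

- Each ascending node of an $(h-1)$-cell has an arc to the ascending node of the same kind in the $h$-cell containing it.
- Each ascending node has arcs to both descending nodes of its own cell.
- Each descending node of an $h$-cell has arcs to both descending nodes of every $(h-1)$-cell inside it.
- If $h\ge1$ and $e\in K_h$ is not an $(h,t)$-barrier, two opposite *side arcs* join the type-$t$ nodes of the $h$-cells at the ends of $e$.

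For a flow in this network, let $\varphi_C$ and $\psi_C$ be the amounts passing through the small and the large ascending node of $C$. Let $\kappa_C(\varphi)$ be the least number of facilities of $I(C)$, open or not, whose capacities sum to at least $\varphi$.

**Definition 2** A *plan* consists of $F\subseteq E$, a set $O$ of at most $p$ facilities, and an integer flow with the following properties. Each $i\in O$ supplies at most $b_i$ units at the appropriate ascending node of its 0-cell. Each customer absorbs one unit at the type-0 node of its 0-cell. Every cell with $\varphi_C+\psi_C>0$ is clear. The cost of the plan is

$$z=f(O)+c(F)+\sum_{h=0}^{L}\ \sum_{h\text{-cells }C}2^h\Big(\kappa_C(\varphi_C)+\lceil\psi_C/Q\rceil\Big).\tag{2}$$

To turn a plan into routes we need the following uncrossing lemma.

**Lemma 3** *Suppose that customers are assigned to vehicles placed at vertices. Each customer of vehicle $v$ lies in the same component of $F'\subseteq E$ as $v$, at distance at most $R_v$, where $R_v\ge1$ is a power of two. In polynomial time the customers can be reassigned, without changing any load, so that the routes cost at most $4\sum_vR_v+9c(F')$.*

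**Proof:** Let $a_v$ be the top of the subtree initially spanned by $v$ and its customers. It is within distance $R_v$ of $v$. Let the *limit* $D_v$ be the least multiple of $R_v$ that is at least $d(a_v)+2R_v$. We maintain that each customer of $v$ has depth at most $D_v$ and is reached from $a_v$ by a downward path in $F'$.

Process from the root downward the vertices $x$ with two child edges in $F'$, taking sides and $m_x$ with respect to $F'$. A vehicle *splits* at $x$ if it has customers on both sides. Suppose that $v$ and $v'$ split at $x$, and that either $D_v=D_{v'}$ or $d(x)+m_x\le D_v\le D_{v'}$. Swap long-side customers of $v$ with short-side customers of $v'$ until one of the two stops splitting. This preserves the invariant and changes no split at a vertex already processed. Repeat while such a pair exists.

The vehicles that still split at $x$ have distinct limits, and at most one limit is $d(x)+m_x$ or more. Also $D_v-d(x)<3R_v$. A limit with $2^k\le D_v-d(x)<2^{k+1}$ is therefore a multiple of $2^{k-1}$, and there are at most two such limits for each $k\ge0$. Consequently

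$$\sum_{v\text{ splits at }x}\min\{D_v-d(x),\,m_x\}\le m_x+\sum_{k\ge0:\,2^k<m_x}2^{k+2}\le9m_x.$$

The final route of $v$ is covered by the path from $v$ to $a_v$, one downward path from $a_v$, and one downward path into the short side of each $x$ where $v$ splits. Their lengths are at most $R_v$, $3R_v$ and $\min\{D_v-d(x),m_x\}$, respectively. Now apply (1). ∎

**Theorem 2** *On a unit tree, a plan of cost $z$ can be converted in polynomial time into a feasible CLRP solution of cost $O(z)$.*

**Proof:** Decompose the flow into one path per customer, discarding cycles, which use only side arcs. The path of $j$ starts at a facility $o(j)$, ascends to some level $h(j)$, and then descends. While descending at a level $g\ge1$, it stays in one component of $F$ minus the barriers of one type. By Lemma 2 that component has diameter less than $6\cdot2^g$. Thus $j$ and $o(j)$ are connected in $F$ and are at distance at most $12\cdot2^{h(j)}$.

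Call $j$ an *export* of an $h$-cell $C$ if $o(j)\in C$ and $h(j)\ge h$. The cell has $\varphi_C$ exports of small origin and $\psi_C$ of large origin.

Give every small facility, open or not, one vehicle of capacity $b_i$. Divide the capacity of each large $i\in O$ as evenly as possible into $\lceil b_i/Q\rceil$ integers. These lie in $[Q/2,Q]$ and are the capacities of its vehicles. Initially load each customer on a vehicle of its origin, filling vehicles one at a time, and set $F'=F$.

For $h=0,\dots,L$, perform the following operations on each $h$-cell $C$.

- If $\varphi_C>0$, let $W$ consist of the vehicles carrying its exports of small origin, together with the $\kappa_C(\varphi_C)$ largest vehicles of $I(C)$. Ties follow a fixed order. Unload all customers from $W$. Reload them, exports first, filling the vehicles of $W$ in decreasing order of capacity.
- If $\psi_C>0$, do the same with the set $W$ of vehicles carrying its exports of large origin.

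In both cases set $g(v)=h$ for every $v\in W$, and add to $F'$ the path from $v$ to the top of $C$.

By induction and Lemma 2, the first set $W$ lies in $I(C)$ and the second lies in $C$. Cells with exports are clear, so operations at one level involve disjoint sets. After the operations, the exports of $C$ occupy at most $\kappa_C(\varphi_C)$ small and $2\lceil\psi_C/Q\rceil$ large vehicles. Every export of a cell at the next level is an export of one of its subcells. Hence the sum of $2^h|W|$ over all operations is $O(z)$. Each added path has length at most $6\cdot2^h$, so

$$c(F')+\sum_{v\text{ nonempty}}2^{g(v)}=O(z).$$

Reloading in decreasing order of capacity never increases the number of nonempty vehicles. The large facilities used all belong to $O$. Thus at most $p$ facilities are used at the end, at set-up cost at most $f(O)$.

We claim that after level $h$, a customer $j$ on vehicle $v$ satisfies three conditions: $g(v)\ge\min\{h,h(j)\}$; the distance from $o(j)$ to $v$ is at most $24\cdot2^{g(v)}$; and $o(j)$ is connected to $v$ in $F'$. A customer untouched at level $h$ has $h(j)<h$ and keeps these properties. A reloaded customer had its origin within $24\cdot2^{h-1}$ of its previous vehicle. The set $W$ has diameter at most $12\cdot2^h$ and is now connected in $F'$. This proves the claim.

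Finally, each customer is within $36\cdot2^{g(v)}$ of its vehicle $v$. Apply Lemma 3 with $R_v=2^{g(v)+6}$. ∎

## 4 Solution algorithms

It remains to find a cheap plan. The *side vector* of $e\in F$ lists the flows on its side arcs by level, type and direction, with zero for absent arcs. It has four entries per level. With $L=O(\log n)$ there are $n^{O(\log n)}$ possible vectors, and we shall show that polynomially many suffice.

### 4.1 Plans with prescribed side vectors

**Proposition 2** *Let $\mathcal V$ be a list of vectors with entries in $\{0,\dots,n\}$. A cheapest plan with all side vectors in $\mathcal V$, if one exists, can be found in time polynomial in the size of the instance, $L$ and $|\mathcal V|$.*

**Proof:** Label each $e\in F$ with $\rho(e)$, the level $H(e)=\max\{h:e\in K_h\}$, the top of its component, and its side vector. Other edges receive an empty label. There are polynomially many labels.

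An *$h$-block* is the part of an $(h+1)$-cell at or below the top of one of its $h$-cells. Its exits and region are defined as for cells. It has at most two exits, since they are exits of the $(h+1)$-cell. A *state* for an $h$-cell or an $h$-block records:

- the level, the top, the exits, and the labels of the exits and of the edge above the top;
- the number of open facilities in the region;
- the total flow of each kind ascending to level $h+1$, and the total flow descending from that level.

The value of a state is the least cost of a matching partial plan. It counts the set-up costs in the region, the edges of $F$ with lower end there, the cells of level at most $h$ in the cell or block, and all cells of the other components of $F$ in the region. The values satisfy the following recursions.

1. For a 0-cell $\{x\}$, enumerate the labels of its at most three edges and the decision on its facility. Check $\rho$ on the parent edge, $H$ and the permitted side arcs on the child edges, and agreement on the component top. That top is $x$ if no edge of $F$ lies directly above $x$. Each child edge outside $F$ contributes a closed subtree, as in rule 4.
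2. An $h$-block is an $h$-cell together with an $h$-block below each exit having $H=h$. Shared labels must agree. Costs, facility counts and flow totals add.
3. An $(h+1)$-cell is an $h$-block whose upper edge is absent from $F$ or has $H>h$.
4. A *closed subtree* is the region of an $L$-cell that has no upper edge in $F$ and whose three flow totals are zero.

In rules 1 and 3, also enumerate the flows between the four nodes of the new cell, and their inflows and outflows to adjacent levels. Impose conservation, reading side flows from the labels. Check that the cell is clear if it has exports, and add its term in (2). This term is computable because the level, top and exits determine $I(C)$.

Every plan decomposes according to these rules. Conversely, the local checks force the labels to be those of the chosen set $F$. The descending arcs from a cell to its subcells form a complete bipartite graph, so any outflows and inflows with equal totals can be realized on them. Hence the rules produce only plans.

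Flows outside the side arcs are at most $|J|$, so there are polynomially many states, and each rule combines a bounded number of them. The answer is the best closed subtree at the root with at most $p$ facilities. ∎

### 4.2 Regular solutions

Let $w$ and $B$ be positive integers.

**Definition 3** A solution on a unit tree, with a level $h(r)\in\{1,\dots,L\}$ for each route, is *$(w,B)$-regular* if every route satisfies:

- (R1) $c(T_r)<2^{h(r)}$;
- (R2) $T_r$ has no edge of $K_h(E)$ for $h>h(r)+w$;
- (R3) $T_r$ has at most $B$ edges of $K_{h(r)}(E)$.

Call an integer *round* if it equals $a2^k$ for integers $0\le a\le8B$ and $k\ge0$. Any integer $s\ge0$ can be made round by subtracting at most $s/(4B)$. Indeed, for $s>8B$, choose $k$ with $4B\le s/2^k<8B$ and round down to a multiple of $2^k$.

A side vector with entries at most $n$ is *sparse* if it vanishes outside $w+1$ consecutive levels, and its entries are round at all levels except possibly one. The number of sparse vectors is at most

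$$L(w+1)(n+1)^4\big[(8B+1)(1+\log_2n)\big]^{4w}.\tag{3}$$

**Theorem 3** *Suppose that a $(w,B)$-regular solution opens the set $O$, and let $Z=\sum_r2^{h(r)}$. Then there is a plan of cost at most $f(O)+O(Z)$ whose side vectors are all sparse.*

**Proof:** *The edge set.* For each component $A$ of the union of the routes, let $h_A$ be the largest level of a route in it. Form $F$ from this union by adding, for each $A$, the upward path of length $9\cdot2^{h_A}$ from its top, stopping at the root if necessary. Then $c(F)\le10Z$. By Lemma 2, every $h$-cell that meets $A$ and has $h\le h_A$ is clear.

If $h\ge h(r)$, the depths of the unit edges of $T_r$ include at most one multiple of $2^h$. We can therefore fix a type $t(r,h)$ such that $T_r$ contains no $(h,t(r,h))$-barrier.

*The exact level of an edge.* Call $e\in K_h$ *$h$-marked* if it lies on a route $r$ of a component $A$, with $h(r)\le h\le h_A$, and either $h=h(r)$ or $T_r$ contains another edge of $K_h$. Let $\tau(e)$ be the largest such $h$, and let $\tau(e)=0$ if there is none. We claim that

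$$\sum_{e:\,\tau(e)>0}2^{\tau(e)}=O(Z).\tag{4}$$

Fix $h\ge1$, and let $n_h$ be the number of routes of level $h$. Put $F_h=\{e\in F:\rho(e)\ge2^h\}$. A *fork* is a vertex with two child edges in $F_h$. Let $\beta_h$ be the number of forks. By (1), $\sum_h2^h\beta_h\le2c(F)$.

At most $n_h$ edges are the only edge of $K_h$ on a route of level $h$. At most $2\beta_h$ edges satisfy (b). Any other $h$-marked edge $e$ satisfies (a), and is the first edge of a path of length less than $2^h$ that ends with another edge $e'\in K_h$. This path lies in $F_h$. It contains a fork, since otherwise it would be vertical and $e'$ would also satisfy (a), making its length exceed $2^h$.

Take the fork on this path nearest to $e$. At most three vertical paths of $F_h$ leave that fork and continue until they end or meet another fork. Each has at most one edge satisfying (a) in an initial part of length less than $2^h$. Hence there are at most $n_h+5\beta_h$ edges that are $h$-marked, and (4) follows.

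*Rounding.* Direct the tree path of each customer from its facility to the customer. Give the customer a current level, initially the level of its route. Visit first the downward copies of the edges, from the leaves to the root, and then the upward copies, from the root to the leaves. Every customer's path is thus visited in reverse order.

At a directed edge $e$, do the following for $h=1,\dots,\tau(e)-1$ in order, and for each type $t$. Let $S$ be the set of customers that use this directed edge, have current level $h$, and belong to a route $r$ with $t(r,h)=t$. Promote at most $|S|/(4B)$ of them to level $h+1$, leaving a round number. If $S$ meets $m$ routes, take the promoted customers from the $\lceil m/(4B)\rceil$ routes with the most customers in $S$. These routes contain enough of them.

The level of a customer *on* $e$ is its current level just after $e$ is visited. It is nonincreasing from the facility to the customer, and never exceeds $h_A$.

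Send one unit for the customer as follows. It ascends from the facility to the customer's highest level and turns. It then follows the tree path, descending whenever the level drops and using type $t(r,h)$ at level $h$. It takes a side arc when it crosses an edge of $K_h$ at level $h$. At the customer it descends to level 0. All cells in which it ascends are clear, so this defines a plan.

*Sparsity.* Suppose that a customer of route $r$ uses a side arc of $e$ at level $h$. Let $h^*$ be the largest level with $e\in K_{h^*}(E)$. By (R2), $h^*-w\le h(r)\le h\le h^*$.

Moreover $h\le\tau(e)$. If $h=h(r)$, then $e$ is $h$-marked. Otherwise the customer was promoted to $h$ at an edge $e'$ of $T_r$ with $\tau(e')\ge h$, so $e'\in K_h$. Either $e'=e$, or again $e$ is $h$-marked. All entries below level $\tau(e)$ are round by construction. Thus the side vector is sparse.

*Cost.* Let $N_h$ count the routes with $h(r)\le h$ that have a customer reaching level $h$. By (R3), such a route takes part in at most $B$ roundings at level $h$, since it has one direction and one type on each edge. An edge has at most four roundings per level. Therefore $N_1=n_1$ and

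$$N_{h+1}\le n_{h+1}+\frac{N_h}{4}+4\,|\{e:\tau(e)>h\}|.$$

Multiplying by $2^{h+1}$, summing, and using (4) gives

$$\sum_h2^hN_h\le Z+\frac12\sum_h2^hN_h+O(Z).$$

Hence $\sum_h2^hN_h=O(Z)$.

For an $h$-cell $C$, the quantity $\kappa_C(\varphi_C)+\lceil\psi_C/Q\rceil$ is at most the number of routes that contribute flow to its ascending nodes. Indeed, their small facilities belong to $I(C)$, and each route serves at most $Q$ customers. Summed over the $h$-cells, this is at most $N_h+\sum_{g>h}n_g$. The last term of (2) is therefore $O(Z)$. ∎

### 4.3 The general case

Consider a normalized instance, rooted at any vertex. Let $\lambda\ge2$ be the least power of two with $\lambda\ge1+\log_2|V|$. Multiply all lengths and set-up costs by $\lambda$.

**Theorem 4** *From such an instance one can construct in polynomial time a list of unit trees containing its vertices, each with $L=O(\log n)$, such that:*

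1. *no route is cheaper in any of these trees than in $T$;*
2. *in one of them, a given optimal solution of $T$ is $(w,B)$-regular, with $w=O(\log\log n)$, $B=O(\log^7n)$ and $\sum_r2^{h(r)}=O(\mathrm{opt})$.*

**Proof:** We describe a random construction with polynomially many outcomes. To *reattach* a subtree is to remove the edge above its top and join that top to a point higher on its root path, by an edge whose length preserves its depth. Folding the new edge onto the old path shows that no route becomes cheaper. This will give the first property.

*Step 1: segments.* Partition $V$ into heavy paths, by joining each non-leaf vertex to a child with the most descendants. A root path meets at most $\lambda$ heavy paths. The one containing the root is a single *segment*.

Choose $\theta_1$ uniformly in $[0,1)$. For every other heavy path, let $s$ be the parent of its top, and divide the path into segments according to the value of $\lfloor\log_2\operatorname{dist}(s,x)+\theta_1\rfloor$. Reattach each such segment $P$ at $s$. Call its attaching edge its *stem*, and let $\ell(P)$ be the length of this stem. The segment itself has length at most $\ell(P)$. A root path now meets at most $\lambda$ segments.

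Consider an edge of a heavy path whose ends are at distances $a<a'$ from $s$. It is cut with probability at most $\min\{1,\log_2(a'/a)\}\le3(a'-a)/a'$. Its ends are then at distance at most $2a'$. Thus the expected distance between the ends of any edge grows by a factor of at most 7.

*Step 2: ranks.* A non-root segment $P$ has *class* $k\ge1$ if $\lambda^k\le\ell(P)<\lambda^{k+1}$. Let $\sigma(P)$ be the sum of $\ell$ over $P$ and its ancestor segments of the same class. Choose $\theta_2$ uniformly in $[0,1)$. Give $P$ *rank* $k+1$ if the interval $(\sigma(P)-\ell(P),\sigma(P)]$ meets $\lambda^{k+1}(\mathbb Z+\theta_2)$, and rank $k$ otherwise. The root segment has infinite rank. The first case has probability $\ell(P)/\lambda^{k+1}$, so the rank $q$ of $P$ satisfies $\mathbb E[\lambda^q]\le2\ell(P)$.

Let $P^*$ be the nearest proper ancestor of $P$ of rank at least $q$. Let $y$ be the last vertex of $P^*$ on the path from the root to $P$. We claim that the segments strictly between them have total $\ell$ less than $2\lambda^q$. Those of class at most $q-2$ contribute less than $\lambda\cdot\lambda^{q-1}$. Those of class $q-1$ have consecutive intervals that avoid a grid of spacing $\lambda^q$, so they also contribute less than $\lambda^q$. Hence $y$ is less than $4\lambda^q$ above the attachment point of $P$.

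Reattach every $P$ at its vertex $y$, working from the bottom up. The old attachment point remains at or below $y$, because the intermediate segments have smaller rank than $P^*$. The ends of the old stem are now at distance at most $\ell(P)+8\lambda^q$, whose expectation is at most $17\ell(P)$. If $\ell_r\ge1$ denotes the cost of the optimal route $r$ after this step, then

$$\mathbb E[\ell_r]\le119\,c(T_r).\tag{5}$$

Give the root segment a stem of length $\max_P\ell(P)$, ending at a new root. Call a segment with its current stem a *branch*. A branch of finite rank $q$ has a stem of length at least $\lambda^{q-1}$. The subtree starting with it has height less than $2\lambda^{q+2}$. To see this, observe that in the tree of Step 1, the path from $y$ to any vertex of that subtree passes through at most $\lambda$ further segments, all of rank at most $q$.

*Step 3: alignment.* Let $L$ be least such that $2^L$ exceeds three times the current total length. Choose the depth of the root uniformly from $\{1,\dots,2^L\}$. Move the attachment of each branch of finite rank $q$ up to the nearest point whose depth is a multiple of $\lambda^{q-1}$. It moves by less than $\lambda^{q-1}$, and so remains on the parent branch. Its stem at most doubles, and its subtree has height less than $3\lambda^{q+2}$.

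Route $r$ now costs at most $3\ell_r$. The distances from the root to its points lie in an interval of length at most $2\ell_r$ that does not depend on the chosen root depth.

For a positive integer $d$, let $\pi(d)$ be the largest power of two dividing $d$. Let $\pi_r$ be the maximum of $\pi$ over the integer depths met by route $r$. At a fixed integer distance from the root, the depth is uniform over $2^L$ consecutive positive integers below $2^{L+1}$, so $\mathbb E[\pi]\le L+1$. Given the first two steps, it follows that $\mathbb E[\pi_r]\le3\ell_r(L+1)$.

Let $h(r)$ be the least integer with

$$2^{h(r)}>3\ell_r\qquad\text{and}\qquad2^{h(r)}\ge\pi_r/(L+1).$$

Then $1\le h(r)\le L$, condition (R1) holds, and the conditional expectation of $2^{h(r)}$ is at most $12\ell_r$. By (5), some outcome has $\sum_r2^{h(r)}=O(\mathrm{opt})$.

*Step 4: the unit tree.* Subdivide all edges into unit edges. Wherever branches are attached at a vertex $x$, hang them instead from the leaves of a balanced binary tree, in nonincreasing order of rank, and join its top to $x$. All these new edges have length zero, and they form the *fan* of $x$. A downward path in a fan has at most $\lambda+1$ edges. The result is a unit tree of total length less than $2^L$. From now on, $E$ and $T_r$ refer to this tree.

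*Condition (R2).* Put $\mu=4\lambda^3$ and fix $h\ge1$. Call a branch *high* if its rank $q$ satisfies $3\lambda^{q+2}>2^h$. The root branch is high, and so is the parent of any high branch. A high non-root branch has $\lambda^{q-1}\ge2^h/\mu$.

An edge with $\rho\ge2^h$ either lies on a high branch or is a fan edge leading to one. Among two siblings, at least one is a fan edge. Thus, whether (a) or (b) applies,

$$e\in K_h(E)\quad\Longrightarrow\quad\pi(d(e))\ge2^h/\mu.\tag{6}$$

If such an edge lies on $T_r$, then $2^h\le\mu\pi_r\le\mu(L+1)2^{h(r)}$. This gives (R2) with $w=\lceil\log_2(\mu(L+1))\rceil$.

*Condition (R3).* Take $h=h(r)$. In the tree of branches, consider the subtree spanned by the branches holding the facility and customers of $r$. Call its members the branches *of $r$*. Each of them, except the topmost, contributed its whole Step 2 stem to $\ell_r<2^h$. So at most $\mu+1$ of them are high.

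By (R1), at most $\mu$ depths in the range of $T_r$ satisfy the inequality in (6). Hence there are at most $\mu(\mu+1)$ branch vertices such that every edge of $K_h(E)$ on $T_r$ is the unit edge below one of them or lies in one of their fans.

A fan edge of this kind leads both to a high branch and to a branch of $r$. If it leads to no high branch of $r$, it leads to both high and non-high branches. By the ordering, it then lies on the path to the last high branch of its fan. The number of edges to be counted is therefore at most

$$B=\mu(\mu+1)(\lambda+2)+(\mu+1)(\lambda+1)=O(\log^7n).$$

Finally, the outcome of Step 1 changes at $O(n)$ rational values of $2^{\theta_1}$. For each of these outcomes, that of Step 2 changes at $O(n)$ rational values of $\theta_2$. Step 3 has $2^L=n^{O(1)}$ outcomes. All can be listed in polynomial time. ∎

**Algorithm 1** (for a normalized instance)

1. Construct the unit trees of Theorem 4.
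2. On each, compute a cheapest plan with sparse side vectors, if there is one, by Proposition 2.
3. Convert each plan into routes by Theorem 2.
4. Return the solution that is cheapest on the original tree.

**Proof of Theorem 1:** For the values of $L$, $w$ and $B$ in Theorem 4, the bound (3) is $n^4\,2^{O((\log\log n)^2)}$. Hence Algorithm 1 runs in polynomial time. By Theorems 3 and 4, one of its plans costs $O(\mathrm{opt})$. Theorem 2 turns this plan into a feasible solution of cost $O(\mathrm{opt})$, which costs no more on the original tree. Lemma 1 completes the proof. ∎

On a general graph, a route is a closed walk through its facility and customers, and each traversal of $e$ costs $c_e/2$.

**Corollary 1** *The unit-demand CLRP has a randomized polynomial-time algorithm with constant expected ratio on cacti. The same holds on $k$-outerplanar graphs for fixed $k$, with a constant depending on $k$.*

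**Proof:** Suppose that one can sample a tree that shortens no distance and stretches each distance by at most $\alpha$ in expectation. Its expected optimum is at most $\alpha\cdot\mathrm{opt}$, and its routes map back at no greater cost. Theorem 1 then gives expected ratio $\alpha\Gamma$. For a cactus, delete one edge from each cycle with probability proportional to its length; this gives $\alpha=2$. For $k$-outerplanar graphs, [5] provides such trees with $\alpha$ depending only on $k$. ∎

## 5 Conclusions

For unit demands on a tree, set-up costs, a bound on the number of facilities, a route capacity and arbitrary hard facility capacities can be handled together at a constant loss. Proposition 1 shows that some constant loss is unavoidable unless P = NP.

Three questions remain open here. The first is the best ratio on trees, for which our bounds are far apart. The second concerns split demands written in binary, for which our algorithm is only pseudo-polynomial. The third is whether a constant factor is possible on all graphs, where the argument of Corollary 1 loses the logarithmic distortion of tree embeddings [7].

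## References

[1] J. Aráoz, E. Fernández, and S. Rueda. Location routing problems on trees. *Discrete Applied Mathematics*, 2019.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[3] S. Bandyapadhyay, W. Lochet, and S. Saurabh. FPT constant-approximations for capacitated clustering to minimize the sum of cluster radii. arXiv:2303.07923, 2023.

[4] F. Carrasco Heine, A. Demleitner, and J. Matuschke. Bifactor approximation for location routing with vehicle and facility capacities. arXiv:2108.02480, 2021.

[5] C. Chekuri, A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Embedding $k$-outerplanar graphs into $\ell_1$. *SIAM Journal on Discrete Mathematics*, 20:119–136, 2006.

[6] Y. Chen, S. Li, and Z. Liang. Complexity and approximation algorithms for fixed charge transportation problems. Preprint, 2025.

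[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69:485–497, 2004.

[8] T. Harks, F. G. König, and J. Matuschke. Approximation algorithms for capacitated location routing. *Transportation Science*, 47:3–22, 2013.

[9] A. Jayaprakash and M. R. Salavatipour. Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. arXiv:2106.15034, 2021.

[10] C. Mathieu and H. Zhou. A PTAS for capacitated vehicle routing on trees. arXiv:2111.03735, 2021.

[11] S. Nematollahi and D. Vaz. Buy-at-bulk facility location on trees. arXiv:2608.26337, 2026.

[12] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[13] C. Prodhon and C. Prins. A survey of recent research on location-routing problems. *European Journal of Operational Research*, 238:1–17, 2014.

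[14] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[15] J. Zhao and M. Xiao. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341, 2026.

## Appendix

**Proof of Proposition 1:** The idea of counting balanced components comes from fixed-charge transportation [6]. We give the details because the number of customers must be polynomial.

By [12], there are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard. Given a three-dimensional matching instance with $3q$ elements and $m$ triples, each element in between one and $\Delta$ triples, distinguish the existence of $q$ disjoint triples from the case in which at most $(1-\gamma)q$ triples are pairwise disjoint. Note that $m\le\Delta q$.

Let $k=\lceil2(3+\Delta)/\gamma\rceil$. Give the elements positive integer weights such that no nonzero integer combination, with coefficients of total absolute value at most $3k$, vanishes. When the weights are chosen one at a time, at most $(6q+1)^{3k}$ values are forbidden at each step. So the weights are polynomially bounded and computable in polynomial time.

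Build a star with one leaf per triple. The leaf holds as many customers as the total weight of its triple. At the center place one facility per element, with its weight as capacity. Add an extra facility whose capacity makes total capacity equal total demand. If that capacity is zero, keep the extra facility only for the count below. A perfect matching gives a solution of cost $3q+(m-q)=2q+m$.

For any solution, join each facility to the leaves that it serves. This bipartite graph has $3q+m+1$ vertices, and the solution costs at least its number of edges. All capacity is used, so capacity equals demand in every component.

Consider a component with at most $k$ vertices that does not contain the extra facility. By the choice of weights, its triples partition its elements. Different such components therefore supply disjoint triples, and in the second case there are at most $(1-\gamma)q$ of them. There are at most $1+(3q+m)/k\le1+\gamma q/2$ other components.

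The graph thus has at least $2q+m+\gamma q/2$ edges. Since $2q+m\le(2+\Delta)q$, any positive $\varepsilon<\gamma/(4+2\Delta)$ has the stated property. ∎
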